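\documentclass[reqno,12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\setcitestyle{round}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\XX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tmix}{T_{mix,TV}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title[Langevin Lower Bounds under Strong Dissipativity]{Lower Bounds on the Mixing Time of the Projected Langevin Algorithm under Strong Dissipativity}
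\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bravo, Flores-Mella and Guzm\'an bounded the mixing time of the projected Langevin algorithm for $\beta$-smooth, $(\lambda,\kappa)$-strongly dissipative potentials. Their bound is exponential in $\lambda$, with a base that grows with the condition number $Q=\beta/\kappa$. These potentials have no energy barrier higher than $\lambda$, which suggests that a constant base should suffice. We show that it does not. For every stepsize $\eta\le1/\beta$ we construct a convex body and a potential on which mixing takes $\exp(\Omega(\lambda\min\{\lambda,\ln Q\}))/(\eta\kappa)$ steps. Together with a refined upper bound, this identifies the worst-case mixing time as $Q^{\Theta(\lambda)}/(\eta\kappa)$ when $\lambda\ge\ln Q$ and $\eta\le\kappa/\beta^2$. The slowdown is caused by the discretization: for $\lambda$ up to a power of $Q$, our targets have log-Sobolev constant $O(1/\kappa)$. In particular, the algorithm obeys no Holley--Stroock principle that is uniform over convex bodies, even in a fixed dimension and at arbitrarily small stepsizes.
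\end{abstract}

\maketitle

\begin{small}
\noindent{\bf Keywords:} Projected Langevin Algorithm, Mixing Time, Strong Dissipativity, Metastability, Privacy Amplification by Iteration
\end{small}

\section{Introduction}

Langevin methods sample approximately from a density $\pi\propto e^{-f}$ on a compact convex set $\XX\subseteq\R^d$ by discretizing the diffusion $dL_t=-\nabla f(L_t)\,dt+\sqrt2\,dW_t$, reflected at the boundary of $\XX$. The simplest discretization is the projected Langevin algorithm of \citet{BEL18},
\begin{equation}\label{PLA}\tag{PLA}
X_{t+1}=\Pi_{\XX}\big[X_t-\eta\nabla f(X_t)+\sqrt{2\eta}\,\xi_t\big],
\end{equation}
with independent standard Gaussian vectors $\xi_t$. For smooth convex potentials, \citet{AT23} found its worst-case mixing time using privacy amplification by iteration \citep{FMTT18}. \citet{BFG25} carried this technique over to gradient maps that are controlled only by a modulus of continuity.

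One of the classes they treat is nonconvex. A potential is $\beta$-smooth and $(\lambda,\kappa)$-\emph{strongly dissipative} if, for all $x,y\in\XX$,
\begin{equation}\label{eq:class}
\norm{\nabla f(x)-\nabla f(y)}\le\beta\norm{x-y},\quad
\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\kappa\norm{x-y}^2-\lambda .
\end{equation}
Let $Q=\beta/\kappa$ and $c_\eta=1-2\eta\kappa+\eta^2\beta^2$. When $c_\eta<1$, their Corollary~3.8 bounds the R\'enyi divergence of order $\alpha$ between two runs of \eqref{PLA} by a decaying term plus the residual $\frac{\alpha\lambda}{2}\ln\frac{e}{1-c_\eta}$. Their Theorem~4.3 then gives, in every dimension and up to a logarithmic factor,
\begin{equation}\label{eq:BFG}
\Tmix(1/4)\lesssim\frac1{1-c_\eta}\Big(\frac{e}{1-c_\eta}\Big)^{\lambda/2}.
\end{equation}

The base of this exponential is at least $Q^2$, and there is a natural reason to suspect that it is an artifact of the proof. On any segment, $f$ exceeds its chord by at most $\lambda$.\footnote{Parametrize the segment by $[0,1]$ and fix $t\in(0,1)$. For $s\in[0,1]$, \eqref{eq:class} gives $f'(st)-f'(t+s(1-t))\le\lambda/\min\{t,1-t\}$. Integrate in $s$ and multiply by $t(1-t)$.} So no energy barrier is higher than $\lambda$, and the Arrhenius law suggests a mixing time of $e^{O(\lambda)}/(\eta\kappa)$. We prove that the algorithm can be far slower.

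\subsection{Our Results}

Here $c,C>0$ are universal constants.

\textit{Lower bound.} Our main result holds at every stepsize for which \eqref{eq:BFG} applies.

\begin{theorem}[Abridged version of Theorem~\ref{thm:lower}]\label{thm:intro}
Let $\lambda,Q\ge C$ and $0<\eta\le1/\beta$. There are a convex body $\XX$ of diameter at most $C\sqrt{\lambda/\kappa}$ and a potential satisfying \eqref{eq:class} for which
\[
\Tmix(1/4)\ge\frac{1}{\eta\kappa}\exp\big(c\lambda\min\{\lambda,\ln Q\}\big).
\]
Up to this time, two suitably initialized runs remain at KL divergence at least $\frac c2\lambda\min\{\lambda,\ln Q\}$.
\end{theorem}

At $\eta=\kappa/\beta^2$, the stepsize that minimizes $c_\eta$, we have $1-c_\eta=Q^{-2}$. Hence, for $\lambda\ge\ln Q$, the bound \eqref{eq:BFG} is optimal up to the constant in the exponent, and the logarithm in the residual term cannot be removed.

\textit{Worst-case mixing time.} The base in \eqref{eq:BFG} diverges as $\eta\to0$. This part of the bound can be improved: for $\eta\le\kappa/\beta^2$ the base may be replaced by $1+4Q$ (Proposition~\ref{prop:upper}). The upper and lower bounds then match at all these stepsizes, as Table~\ref{table} shows.

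\begin{theorem}[Abridged version of Corollary~\ref{cor:sharp}]
If $Q\ge C$, $\lambda\ge\ln Q$ and $\eta\le\kappa/\beta^2$, then the worst-case mixing time over the class \eqref{eq:class} is $Q^{\Theta(\lambda)}/(\eta\kappa)$, up to a factor logarithmic in the diameter.
\end{theorem}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
Result & Stepsize & $\eta\kappa\,\Tmix(1/4)$\\ \hline
\citet{BFG25} & $\eta\le\kappa/\beta^2$ & $\widetilde O\big((e/(\eta\kappa))^{\lambda/2}\big)$\\ \hline
Proposition~\ref{prop:upper} & $\eta\le\kappa/\beta^2$ & $\widetilde O\big((1+4Q)^{\lambda/2}\big)$\\ \hline
Theorem~\ref{thm:lower} & $\eta\le1/\beta$ & at least $\min\{Q,e^{\lambda}\}^{c\lambda}$\\ \hline
\end{tabular}
\medskip
\caption{Worst-case bounds for smooth, strongly dissipative potentials.}\label{table}
\end{table}

\textit{Separation from the diffusion.} For $\lambda\le Q^{1/18}$, our potentials are within $O(1)$ of $\kappa$-strongly convex ones. The reflected diffusion therefore relaxes in time $O(1/\kappa)$, whatever $\lambda$ is. The gap between the diffusion and the algorithm can be exponential in a power of $Q$.

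\begin{theorem}[Abridged version of Corollary~\ref{cor:HS}]
There is a dimension $d_0$ such that, for all $Q\ge C$ and $\eta\le1/\beta$, some $\beta$-smooth potential on a convex body in $\R^{d_0}$ has log-Sobolev constant at most $C/\kappa$, while $\Tmix(1/4)\ge\exp(cQ^{1/9})/(\eta\kappa)$.
\end{theorem}

\textit{Method.} The construction has three parts. First, in directions where $\XX$ has width of order $\sqrt\eta$, the algorithm can be irreversible to a degree that does not vanish with $\eta$. These directions exert a rotational mean force on slower coordinates. Second, a bounded oscillating term in $f$ converts this rotation into a prescribed drift, which need not be a gradient. Third, strong dissipativity limits the total strength of that drift to $O(\lambda)$. We share it among $K\asymp\min\{\lambda,\ln Q\}$ coordinates with different time scales, always serving the fastest displaced coordinate first. Each coordinate then behaves as if it received the whole drift, and the $K$ barriers add up.

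\textit{Scope.} We do not determine the constant in the exponent. The bounds do not match for $\lambda\ll\ln Q$; in particular, the dependence on $Q$ for fixed $\lambda$ remains open. Our body depends on $\eta$, which is the relevant setting for \eqref{eq:BFG}, as that bound is uniform over all bodies of a given diameter.

\subsection{Related Work}

\citet{AT23} prove lower bounds for convex and strongly convex potentials. For smooth nonconvex potentials on a set of diameter $D$, \citet{DA26a} bound the mixing time through a one-step contraction. The closest earlier lower bound is in \citet{DA26b}. They show that smoothness alone leads to the sharp exponential factor $\exp(D^2(\beta+\eta\beta^2/2)/8)$, attained by a concave quadratic on an interval. That quadratic satisfies \eqref{eq:class} only if $\lambda\ge\beta D^2$, so within our class it gives a factor $e^{\Theta(\lambda)}$. We know of no earlier example whose base grows with $Q$.

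Upper bounds that combine smoothness at short distances with contraction at long distances are familiar from reflection coupling \citep{Eberle16,EM19}. Proposition~\ref{prop:upper} is of this kind, and is a short application of the main theorem of \citet{BFG25}. Results that compare \eqref{PLA} with the reflected diffusion \citep{BEL18,Lamperski21} require a stepsize that is small in terms of the dimension and the inradius of $\XX$, so they do not cover our instances.

Several ingredients have precedents elsewhere. The irreversibility of discretized reversible diffusions is studied by \citet{KPR14}. The fact that a nonequilibrium medium exerts rotational forces on a slow probe is known in statistical physics \citep{BMN15}, as is ratchet transport \citep{Reimann02}. Producing a prescribed differential form from a rapidly rotating map is in the spirit of \citet{Nash54}. Our drift resembles rate-monotonic scheduling \citep{LL73}, and we analyze it through workloads, as is customary for priority queues. A different problem of dividing a bounded drift among Brownian particles, posed by Aldous, is solved by \citet{TT18}.

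\subsection{Organization of the Paper}
Section~\ref{sec:prelim} collects the tools we use. Section~\ref{sec:rot} produces the rotational force, and Section~\ref{sec:drift} designs the drift. Section~\ref{sec:instance} assembles and analyzes the instance. Section~\ref{sec:mixing} derives the mixing time bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Convex Functions and Proximal Steps}

We write $\norm{\cdot}$ for the Euclidean norm and identify $\Cx^m$ with $\R^{2m}$, so that $\langle v,v'\rangle=\operatorname{Re}\sum_j\overline{v_j}v_j'$. A convex body is a compact convex set with nonempty interior. For a continuous convex function $g$ on a closed convex set $\CC$, let
\[
\prox_{g,\CC}(q)=\argmin_{q'\in\CC}\ g(q')+\tfrac12\norm{q'-q}^2 .
\]
If $g$ is $a$-strongly convex, this map is $(1+a)^{-1}$-Lipschitz.

Replacing $\XX$ by $\XX/\sqrt\eta$ and $f$ by $f(\sqrt\eta\,\cdot)$ turns \eqref{PLA} into the same algorithm with stepsize $1$. The parameters $(\lambda,\kappa,\beta)$ become $(\lambda,\eta\kappa,\eta\beta)$. So in the construction we may assume $\eta=1$ and $\beta\le1$.

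We will first build a proximal Langevin chain \citep[see][]{SR20},
\begin{equation}\label{eq:proxchain}
q_{t+1}=\prox_{g,\CC}\big(q_t-\nabla f_0(q_t)+\sqrt2\,\xi_t\big),
\end{equation}
and then pass to the epigraph of $g$.

\begin{lemma}[Proximal steps as projections]\label{lem:epi}
Let $g$ be continuous and convex on a convex body $\CC$, let $f_0$ be smooth, and put $g^*=1+\max_\CC g$. For $\epsilon>0$ define
\[
\XX_\epsilon=\{(q,r):q\in\CC,\ \epsilon g(q)\le r\le\epsilon g^*\},\qquad f_\epsilon(q,r)=f_0(q)+\frac\kappa2r^2+\frac r\epsilon .
\]
Run \eqref{PLA} on $(\XX_\epsilon,f_\epsilon)$ with $\eta=1$ from $(q_0,\epsilon g(q_0))$. For each $t$ and each realization of the noise, the $q$-component of $X_t$ converges as $\epsilon\to0$ to the iterate $q_t$ of \eqref{eq:proxchain}.
\end{lemma}

\begin{proof}
Assume the claim at time $t$. The next point $(\tilde q_\epsilon,\tilde r_\epsilon)$ to be projected satisfies $\tilde q_\epsilon\to\tilde q:=q_t-\nabla f_0(q_t)+\sqrt2\xi_t$ and $\epsilon\tilde r_\epsilon\to-1$. For small $\epsilon$ we have $\tilde r_\epsilon<\epsilon\min g$. The projection is then $(q,\epsilon g(q))$, where $q\in\CC$ minimizes
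\[
\tfrac12\norm{q-\tilde q_\epsilon}^2-\epsilon\tilde r_\epsilon\,g(q)+\tfrac12\epsilon^2g(q)^2 .
\]
This function converges uniformly on $\CC$ to $\frac12\norm{q-\tilde q}^2+g(q)$, whose unique minimizer is $q_{t+1}$. By compactness the minimizers converge.
\end{proof}

\begin{remark}\label{rem:nolinear}
The steep linear term $r/\epsilon$ does not affect \eqref{eq:class}, and it can be traded for dimension. Take $r\in\R^m$, $\epsilon=(2m)^{-1/2}$, the body $\{(q,r):q\in\CC,\ \norm r\le\epsilon(g^*-g(q))\}$ and the potential $f_0(q)+\frac\kappa2\norm r^2$. The noise alone gives $\epsilon\norm{\tilde r}\to1$ in probability as $m\to\infty$. The same proof, with $\norm{\tilde r}$ in place of $-\tilde r_\epsilon$, yields convergence in probability, which is all we need.
\end{remark}

\subsection{Divergences, Mixing Times and Gaussian Inequalities}

We write $R_\alpha$ for the R\'enyi divergence of order $\alpha\ge1$, with $R_1=\KL$. Since $\nabla f$ is bounded on $\XX$, the chain \eqref{PLA} satisfies Doeblin's condition and has a unique stationary law. The mixing time $\Tmix(\varepsilon)$ is the first time at which the chain is within $\varepsilon$ of this law in total variation, from every initial point. The next result is used only for upper bounds.

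\begin{theorem}[{\citealp[Theorem~3.4]{BFG25}}]\label{thm:BFG}
Let $\XX$ have diameter $D$ and let $\Phi=I-\eta\nabla f$. Suppose that, for $0\le t<T$, the numbers $c_t>0$ and $h_t\ge0$ satisfy $\norm{\Phi(x)-\Phi(y)}^2\le c_t\norm{x-y}^2+h_t$ on $\XX$. Put $P_t=\prod_{l=t}^{T-1}c_l$, with $P_T=1$. Then two runs of \eqref{PLA} with arbitrary initial laws satisfy
\[
R_\alpha(X_T\|X_T')\le\frac{\alpha}{4\eta}\Bigg(\frac{D^2P_0}{\sum_{j=0}^{T-1}P_{j+1}}+\sum_{t=0}^{T-1}\frac{h_tP_{t+1}}{\sum_{j=t}^{T-1}P_{j+1}}\Bigg).
\]
\end{theorem}

Our lower bounds come from the following property.

\begin{definition}[Bistability]
An instance $(\XX,f)$ is $E$-bistable if there are a half-space $H$ and two initial points in $\XX$ such that the run from the first stays in $H$, and the run from the second stays outside $H$, for all $t\le e^E/(\eta\kappa)$, each with probability at least $1-e^{-E}$.
\end{definition}

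Let $E\ge3$ and $T\le e^E/(\eta\kappa)$. The two laws at time $T$ are then at total variation distance more than $1/2$. By data processing, their KL divergence is at least $(1-e^{-E})E-\ln2$. Thus an $E$-bistable instance has
\begin{equation}\label{eq:bistable}
\Tmix(1/4)\ge\frac{e^E}{\eta\kappa},\qquad R_\alpha(X_T\|X_T')\ge\frac E2\quad\text{for all }\alpha\ge1,\ T\le\frac{e^E}{\eta\kappa}.
\end{equation}

Finally, let $\xi$ be a standard Gaussian vector in $\R^m$. For $x>0$, $A\in\R^m$, $0\le B\le\frac14$ and any $L$-Lipschitz function $Y$,
\begin{align}
\Pp\Big(\max_{t\le m}|\xi_1+\dots+\xi_t|>x\Big)&\le2e^{-x^2/(2m)},\label{eq:max}\\
\Pp\big(Y(\xi)>\E Y(\xi)+x\big)&\le e^{-x^2/(2L^2)},\label{eq:conc}\\
\E\exp\big(\langle A,\xi\rangle+B\norm\xi^2\big)&\le\exp\big(\norm A^2+2Bm\big).\label{eq:mgf}
\end{align}
The first is Doob's maximal inequality and the second is Gaussian concentration \citep[Theorem~5.6]{BLM13}. In the third, the left side equals $(1-2B)^{-m/2}\exp(\norm A^2/(2-4B))$.

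\section{A Rotational Force from a Proximal Step}\label{sec:rot}

Let $U:\Cx\times\R\to\R$ be smooth and $1$-strongly convex. For a parameter $\nu\in\Cx$ and a level $\ell>0$, consider the scalar chain
\begin{equation}\label{eq:scalar}
Z_{t+1}=\prox_{U(\nu,\cdot),[-\ell,\ell]}\big(Z_t+\sqrt2\,\xi_t\big).
\end{equation}
It iterates $\frac12$-Lipschitz maps. Hence it has a unique stationary law, and a stationary version is obtained by starting from $0$ at a time that tends to $-\infty$ \citep{DF99}. Let
\[
p_\ell(\nu)=\E\,\nabla_\nu U(\nu,Z)\in\Cx,\qquad Z\text{ stationary}.
\]
If $Z$ had the Gibbs law, $p_\ell$ would be the gradient of a free energy. For the chain \eqref{eq:scalar} it can have a rotational part.

\begin{lemma}[Rotational mean force]\label{lem:rot}
There are a smooth $1$-strongly convex $U$ and a number $\mu\in\Cx$ with $\omega:=\operatorname{Im}\mu>0$ that have the following property. For every $\rho>0$ there are $\delta\in(0,1]$ and $\ell<\infty$ such that
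\[
|p_\ell(\nu)-\mu\nu|\le\rho\delta\qquad\text{whenever }|\nu|\le\delta .
\]
\end{lemma}

\begin{proof}
\underline{An irreversible chain.} Let $B(z)=5z+\sin z$ and define a chain on $\R$ by $B(Z_{t+1})=Z_t+\sqrt2\xi_t$. Its transition density $k(z,z')$ is a constant multiple of $B'(z')\exp(-(B(z')-z)^2/4)$. Its stationary law $\varpi$ therefore has a positive continuous density. If the chain were reversible, detailed balance would hold at every pair of points. This is impossible, because
\[
\ln\frac{k(0,1)\,k(1,2)\,k(2,0)}{k(1,0)\,k(2,1)\,k(0,2)}=\frac{B(2)-2B(1)}2=\frac{\sin2}2-\sin1\ne0 .
\]
So the transition operator $P$ is not self-adjoint on $L^2(\varpi)$.

Let $\mathcal A h=B'h-P^*h$. Since $4\le B'\le6$ and $\norm{P^*}\le1$, the operator $\mathcal A$ is bounded and has a bounded inverse. It is not self-adjoint, and so neither is $\mathcal A^{-1}$. By density there are $h_1,h_2\in C_c^\infty(\R)$ for which the matrix
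\[
\Gamma_{jk}=\langle h_j,\mathcal A^{-1}h_k\rangle_{L^2(\varpi)}
\]
satisfies $\Gamma_{12}>\Gamma_{21}$. Put $H_j(z)=\int_{-\infty}^zh_j$. After scaling, we may assume $|H_j|,|h_j|,|h_j'|\le\frac14$.

\smallskip
\underline{The function $U$.} Let $S=m I+\frac12(\Gamma+\Gamma^{\top})$, with $m$ so large that $S\succeq2I$. For $\nu=\nu_1+\ii\nu_2$ define
\[
U(\nu,z)=2z^2-\cos z+\tfrac12\langle\nu,S\nu\rangle+\sum_{j=1}^2\Big(H_j(z)\sin\nu_j-\nu_j\int H_j\,d\varpi\Big).
\]
The Hessian of the last sum has absolute row sums at most $1$. The remaining terms have Hessian at least $2I$. Hence $U$ is $1$-strongly convex. The matrix $S-\Gamma$ acts on $\Cx$ as multiplication by $\mu=m+\frac\ii2(\Gamma_{12}-\Gamma_{21})$.

\smallskip
\underline{Linear response.} First take $\ell=\infty$. Let $(Z_t^\nu)$ be the stationary versions of \eqref{eq:scalar}, driven by the same noise for all $\nu$. They satisfy
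\[
B(Z_t^\nu)+\sum_kh_k(Z_t^\nu)\sin\nu_k=Z_{t-1}^\nu+\sqrt2\xi_{t-1}.
\]
In particular $Z_t:=Z_t^0$ is the chain above, and $\sup_\nu\E(Z_t^\nu)^2<\infty$. The difference $\Delta_t=Z_t^\nu-Z_t$ obeys $4|\Delta_t|\le|\Delta_{t-1}|+|\nu|$, so $|\Delta_t|\le|\nu|$. Taylor expansion gives
\[
B'(Z_t)\Delta_t=\Delta_{t-1}-\sum_k\nu_kh_k(Z_t)+O(|\nu|^2),
\]
with a deterministic bound on the remainder.

Let $\varphi(z)=\E[\Delta_t\mid Z_t=z]$. Since $\xi_{t-1}$ is independent of $(Z_{t-1},\Delta_{t-1})$, every bounded $h$ satisfies $\E[\Delta_{t-1}h(Z_t)]=\langle\varphi,Ph\rangle_{L^2(\varpi)}$. That is, $\E[\Delta_{t-1}\mid Z_t]=P^*\varphi(Z_t)$. Conditioning the expansion on $Z_t$ now yields $\mathcal A\varphi=-\sum_k\nu_kh_k+O(|\nu|^2)$ in $L^2(\varpi)$. Therefore
\begin{align*}
p_\infty(\nu)_j&=(S\nu)_j+\cos\nu_j\;\E H_j(Z_t^\nu)-\E H_j(Z_t)\\
&=(S\nu)_j+\langle h_j,\varphi\rangle_{L^2(\varpi)}+O(|\nu|^2)=\big((S-\Gamma)\nu\big)_j+O(|\nu|^2).
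\end{align*}
Choose $\delta\le1$ such that $|p_\infty(\nu)-\mu\nu|\le\rho\delta/2$ for $|\nu|\le\delta$.

\smallskip
\underline{Truncation.} In dimension one, the constrained proximal map is the unconstrained one followed by the projection onto $[-\ell,\ell]$. So the stationary chain $Z^{\nu,\ell}$ at level $\ell$ satisfies
\[
|Z_{t+1}^{\nu,\ell}-Z_{t+1}^\nu|\le\tfrac12|Z_t^{\nu,\ell}-Z_t^\nu|+(|Z_{t+1}^\nu|-\ell)_+ .
\]
It follows that $\E|Z_t^{\nu,\ell}-Z_t^\nu|\le2\,\E(Z_t^\nu)^2/\ell$. Since $\nabla_\nu U$ is Lipschitz in $z$, we get $p_\ell\to p_\infty$ uniformly as $\ell\to\infty$.
\end{proof}

From now on $U$, $\mu$ and $\omega$ are fixed.

\section{Sharing a Bounded Drift among Many Scales}\label{sec:drift}

We next design a drift $-b$ on the cube $[0,30]^K$ that has $\ell_1$-norm at most $1$ and keeps the coordinates small. Coordinate $k$ will move $4$ times faster than coordinate $k-1$, and priority goes to the fastest coordinates that are displaced.

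\subsection{The Priority Drift}

Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix also a smooth real function $\chi$ that vanishes outside $(-1,1)$ and satisfies $\sum_{m\in\mathbb Z}\chi(t-m)^2=1$. For $u\in\R^K$ and $1\le m\le K$ define
\[
\Psi_m(u)=\frac1K\ln\sum_{l\ge m}e^{Ku_l},\qquad M(u)=\sum_{m=1}^K\zeta(\Psi_m(u)-3),\qquad\chi_m(u)=\chi(M(u)-m).
\]
The function $M$ is a smooth version of the largest index of a displaced coordinate. Set
\[
b=\sum_{m=1}^K\chi_m^2\,\nabla\Psi_m .
\]
Each $\nabla\Psi_m$ is a probability vector, so $b$ has nonnegative entries and $\norm b_1\le1$.

Let $w(t)=\int_{-\infty}^t\zeta(s-1)\,ds$. Then $w=0$ on $(-\infty,1]$, $w'=1$ on $[2,\infty)$, and $t-2\le w(t)\le t$ for $t\ge0$. The \emph{workload} at level $k$ is
\[
V_k(u)=\sum_{l\ge k}4^{k-l}w(u_l).
\]
Note that $u_k\le V_k(u)+2$. The weights are the reciprocals of the speeds, so $V_k$ decreases at the same rate whichever coordinate $l\ge k$ is being pushed. This is why one unit of drift can serve all $K$ workloads at once.

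\begin{lemma}[Simultaneous drift]\label{lem:drift}
For all $u\in[0,30]^K$ and $1\le k\le K$,
\[
\sum_{l\ge k}w'(u_l)\,b_l(u)\ge\frac{V_k(u)-6}{80}.
\]
\end{lemma}

\begin{proof}
The left side is nonnegative, and $V_k\le\frac43\max_{l\ge k}u_l\le40$. If $\max_{l\ge k}u_l<4$, the right side is negative. So assume $\max_{l\ge k}u_l\ge4$. It suffices to show that the left side is at least $\frac12$.

We have $\Psi_m\ge4$ for $m\le k$, hence $k\le M\le K$ and $\sum_{m=1}^K\chi_m^2=1$. Take any $m$ with $\chi_m\ne0$. Then $m>M-1$, so $m\ge k$. Also $M>m-1$, which forces $\Psi_m>3$ because $\Psi_1\ge\dots\ge\Psi_K$. The vector $\nabla\Psi_m$ is supported on $l\ge m$, with entries $e^{K(u_l-\Psi_m)}$. The indices with $u_l<2$ therefore carry mass at most $Ke^{-K}<\frac12$. Thus $\sum_{l\ge k}w'(u_l)\partial_l\Psi_m\ge\frac12$. Average this inequality with the weights $\chi_m^2$.
\end{proof}

\subsection{Encoding the Drift in a Rotating Map}

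We recover $b$ from the angular velocity of a bounded map. Write $\bar u=\frac1K\sum_ku_k$, and let $u^*$ be the reflected point, $u_k^*=30-u_k$.

\begin{lemma}\label{lem:wave}
There is a universal constant $C_1\ge\max\{1,|\mu|\}$ such that, for all $K\ge1$ and $G\ge K$, some smooth map $\theta:\R^K\to\Cx^2$ satisfies $\norm\theta\le1$, $\theta(u^*)=\theta(u)$ and
\begin{gather}
\sum_k\norm{\mu\,\partial_k\theta}\le C_1G,\qquad\sum_{k,l}\norm{\mu\,\partial_k\partial_l\theta}\le C_1G^2,\label{eq:thetabounds}\\
\sum_k\big|\langle\theta,\mu\,\partial_k\theta\rangle+\omega G\,b_k\big|\le C_1K\qquad\text{on }\{\bar u<13\}.\label{eq:thetadrift}
\end{gather}
\end{lemma}

\begin{proof}
Define
\[
\vartheta=\Big(\sum_{m\text{ odd}}\chi_me^{\ii G\Psi_m},\ \sum_{m\text{ even}}\chi_me^{\ii G\Psi_m}\Big),\qquad
\theta(u)=\zeta(14-\bar u)\,\vartheta(u)+\zeta(\bar u-16)\,\vartheta(u^*).
\]
At a given point, $\chi_m$ and all its derivatives vanish unless $|M-m|<1$. This leaves at most one index of each parity, so $\norm\vartheta^2=\sum_m\chi_m^2\le1$. The two cutoffs have disjoint supports and are exchanged by the reflection. Hence $\norm\theta\le1$ and $\theta(u^*)=\theta(u)$.

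Let $[h]_1=\sup\sum_k|\partial_kh|$ and $[h]_2=\sup\sum_{k,l}|\partial_k\partial_lh|$. We have $[\Psi_m]_1=1$ and $[\Psi_m]_2\le2K$. For $j=1,2$, the chain rule gives $[M]_j=O(K^j)$, $[\chi_m]_j=O(K^j)$ and $[e^{\ii G\Psi_m}]_j=O(G^j)$, while the cutoffs have seminorms $O(1)$. The product rule now gives \eqref{eq:thetabounds}.

On $\{\bar u<13\}$ we have $\theta=\vartheta$, and so
\[
\langle\theta,\mu\,\partial_k\theta\rangle=\operatorname{Re}\Big[\mu\sum_m\big(\chi_m\partial_k\chi_m+\ii G\chi_m^2\partial_k\Psi_m\big)\Big]=\operatorname{Re}\mu\sum_m\chi_m\partial_k\chi_m-\omega G\,b_k .
\]
Since $[\chi_m]_1=O(K)$, this proves \eqref{eq:thetadrift}.
\end{proof}

\section{A Bistable Instance}\label{sec:instance}

This section proves the following statement, from which all our lower bounds follow.

\begin{proposition}\label{prop:main}
There are universal constants $c_0,C>0$ and $C_0\in\mathbb N$ with the following property. Let $0<\eta\le1/\beta$. Let $K,N$ be positive integers and $G$ a real number such that
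\begin{equation}\label{eq:params}
N\ge C_0,\qquad G\ge C_0K,\qquad4^KG^9\le Q .
\end{equation}
Then there are a convex body $\XX\subseteq\R^{K+2N+5}$ of diameter at most $C\sqrt{N/\kappa}$ and a smooth potential $f$ such that:
\begin{enumerate}
\item $f$ is $\beta$-smooth and $(64C_1NG,\kappa)$-strongly dissipative on $\XX$;
\item $f$ is the sum of $\frac\kappa2\norm\cdot^2$, a linear function, and a function $\psi$ with $|\psi|\le C_1N$ on $\XX$;
\item $(\XX,f)$ is $E$-bistable, with $E=c_0NGK$.
\end{enumerate}
\end{proposition}

We take $\eta=1$ and $\beta\le1$. Put $\rho=\omega/(400C_1)$, and fix the corresponding $\delta$ and $\ell$ from Lemma~\ref{lem:rot}. Below, $C$ denotes constants that depend only on the objects fixed so far. The constant $C_0$ is chosen last, and inequalities in this section are asserted for $C_0$ large enough.

\subsection{The Construction}

Define
\[
s_k=\frac{4^k\kappa}N,\qquad a=4^K\kappa\,G^8,\qquad n=\Big\lceil\frac1{4^K\kappa\,G^5}\Big\rceil,\qquad\Lambda=\omega\delta^2NG .
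\]
Here $s_k$ is the speed of the $k$-th slow coordinate and $a$ is the relaxation rate of the auxiliary variables. We will analyze the chain in blocks of $n$ steps, and $\Lambda$ will be the strength of the drift. Since $4^K\kappa G^9\le\beta\le1$,
\begin{equation}\label{eq:scales}
G^8\kappa\le a\le1,\qquad na\ge G^3,\qquad ns_K\le\frac2{NG^5}.
\end{equation}

The state is $q=(x,y,z)\in\R^K\times\Cx^2\times\R^{N\times2}$. We use the rescaled variables
\[
u_k=15+\sqrt{s_k}\,x_k,\qquad v=\sqrt{a/N}\;y .
\]
Let $\WW=\{(y,z):\norm v\le\delta,\ \norm z_\infty\le\ell\}$ and $\CC=\{x:u\in[0,30]^K\}\times\WW$. With $\theta$ from Lemma~\ref{lem:wave}, set
\[
g(y,z)=\sum_{i=1}^N\sum_{j=1}^2U(v_j,z_{ij}),\qquad\psi(q)=-N\delta\,\langle v,\mu\,\theta(u)\rangle,\qquad f_0=\frac\kappa2\norm q^2+\psi .
\]
The Hessian of $g$ dominates the form $N\norm{dv}^2+\norm{dz}^2$, so $g$ is $a$-strongly convex in $(y,z)$. Points of $\WW$ have squared norm at most $CN/a$, and $\CC$ has squared diameter at most $CN/\kappa$.

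\begin{lemma}\label{lem:regular}
On $\CC$ we have $|\psi|\le C_1N$, and $f_0$ is $\beta$-smooth and $(64C_1NG,\kappa)$-strongly dissipative.
\end{lemma}

\begin{proof}
The first claim follows from $\norm v\le1$ and $\norm\theta\le1$. The function $\psi$ is linear in $y$ and does not depend on $z$. By \eqref{eq:thetabounds}, its nonzero Hessian blocks satisfy
\[
\norm{\nabla^2_{xx}\psi}\le Ns_KC_1G^2=C_14^K\kappa G^2,\qquad\norm{\nabla^2_{xy}\psi}\le\sqrt{Ns_Ka}\,C_1G=C_14^K\kappa G^5 .
\]
Thus $\norm{\nabla^2f_0}\le4^K\kappa G^9\le\beta$. For $q,q'\in\CC$, computing in the variables $(u,v)$ gives
\[
|\langle\nabla\psi(q),q-q'\rangle|\le NC_1G\norm{u-u'}_\infty+N|\mu|\norm{v-v'}\le32\,C_1NG .
\]
Applying this bound at both $q$ and $q'$ proves the dissipativity.
\end{proof}

Write $W=(y,z)$ and $\prox=\prox_{g,\WW}$. Because $\CC$ is a product, the chain \eqref{eq:proxchain} reads
\begin{align}
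u_{t+1,k}&=\Pi_{[0,30]}\big[u_{t,k}+s_kF_{t,k}+\sqrt{2s_k}\,\xi^x_{t,k}\big],\label{eq:u}\\
W_{t+1}&=\prox\Big((1-\kappa)W_t+\big(\sqrt{aN}\,\delta\mu\,\theta(u_t),\,0\big)+\sqrt2\,(\xi_t^y,\xi_t^z)\Big),\label{eq:W}
\end{align}
where the force on the slow coordinates is
\begin{equation}\label{eq:F}
F_{t,k}=-4^{-k}N(u_{t,k}-15)+N\delta\,\langle v_t,\mu\,\partial_k\theta(u_t)\rangle .
\end{equation}

\subsection{The Average Force over One Block}

The variable $v$ tracks $\delta\theta(u)$. By \eqref{eq:thetadrift}, this makes the average force close to $-\Lambda b$.

\begin{lemma}\label{lem:block}
Start the chain at any point of $\CC$ with $\bar u_0\le12$. With probability at least $1-e^{-NG^2}$,
\begin{equation}\label{eq:good}
\max_{t\le n}\norm{u_t-u_0}_\infty\le\frac12\qquad\text{and}\qquad\Big\|\frac1n\sum_{t<n}F_t+\Lambda\,b(u_0)\Big\|_1\le\frac\Lambda{80}.
\end{equation}
\end{lemma}

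\begin{proof}
\underline{The slow variables barely move.} For a sequence projected onto an interval, the displacement from the initial value is at most the largest absolute sum of consecutive increments. Indeed, after the last time the sequence is at or below its initial value, the projection never increases it, and the other direction is symmetric.

We have $\norm{F_t}_1\le6C_1NG$. By \eqref{eq:scales}, the force contributes at most $12C_1G^{-4}\le G^{-5/4}$ to such a sum. By \eqref{eq:max}, all partial sums of the noise terms in \eqref{eq:u} are at most $G^{-5/4}$ in absolute value, except with probability $2K\exp(-NG^{5/2}/8)$. Outside this event,
\begin{equation}\label{eq:slow}
\max_{t\le n}\norm{u_t-u_0}_\infty\le3G^{-5/4}\le\tfrac12 .
\end{equation}

\smallskip
\underline{Freezing the input.} Let $\nu=\delta\theta(u_0)$. Let $\tilde W_t$ solve \eqref{eq:W} with $\delta\theta(u_t)$ replaced by $\nu$, with the same noise and with $\tilde W_0=W_0$. The map $\prox$ is $(1+a)^{-1}$-Lipschitz, and $\sum_{t\ge1}(1+a)^{-t}=1/a$. So when \eqref{eq:slow} holds,
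\begin{equation}\label{eq:frozen}
\max_{t\le n}\norm{v_t-\tilde v_t}\le\max_{t\le n}\norm{\mu\theta(u_t)-\mu\theta(u_0)}\le3C_1G^{-1/4}.
\end{equation}

\smallskip
\underline{The frozen chain stays near $\nu$ in mean.} Let $\hat z_{t,ij}$ be a stationary version of \eqref{eq:scalar} with parameter $\nu_j$, driven by $\xi^z_{t,ij}$. Take the initial values independent of each other and of the noise. Define $\hat W_t\in\WW$ and $\hat p_t\in\Cx^2$ by
\[
\hat W_t=\big(\sqrt{N/a}\;\nu,\ \hat z_t\big),\qquad\hat p_{t,j}=\frac1N\sum_{i=1}^N\nabla_\nu U(\nu_j,\hat z_{t,ij}).
\]
Then $\nabla_yg(\hat W_t)=\sqrt{aN}\,\hat p_t$. The optimality condition for the proximal map therefore shows that
\[
\hat W_{t+1}=\prox\Big(\hat W_t+\big(\sqrt{aN}\,\hat p_{t+1},\ \sqrt2\,\xi_t^z\big)\Big).
\]
Consequently the difference $e_t=\tilde W_t-\hat W_t$ satisfies
\begin{gather*}
(1+a)\norm{e_{t+1}}\le\big\|(1-\kappa)e_t+\sqrt2\,(\xi_t^y,0)\big\|+\norm{d_t},\\
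d_t=-\kappa\hat W_t+\big(\sqrt{aN}\,(\mu\nu-\hat p_{t+1}),\,0\big).
\end{gather*}
The vector $\hat p_t$ is an average of $N$ independent bounded terms. By Lemma~\ref{lem:rot}, its mean is within $\sqrt2\rho\delta$ of $\mu\nu$. Using \eqref{eq:scales},
\[
\big(\E\norm{d_t}^2\big)^{1/2}\le\sqrt{aN}\,\big(CG^{-8}+\sqrt2\rho\delta+CN^{-1/2}\big)\le2\rho\delta\sqrt{aN}.
\]
Square the recursion using $(r+r')^2\le(1+a)(r^2+r'^2/a)$. Since $\xi_t^y\in\R^4$ is independent of $e_t$, we obtain
\[
(1+a)\,\E\norm{e_{t+1}}^2\le\E\norm{e_t}^2+8+4\rho^2\delta^2N .
\]
As $\norm{e_0}^2\le CN/a$, it follows that
\[
\E\norm{\tilde v_t-\nu}^2\le\frac aN\,\E\norm{e_t}^2\le C(1+a)^{-t}+\frac8N+4\rho^2\delta^2 .
\]
Let $Y=\frac1n\sum_{t<n}\norm{\tilde v_t-\nu}$. Averaging over $t$ and using $na\ge G^3$, we get $\E Y\le3\rho\delta$.

\smallskip
\underline{Concentration.} Change the noise vectors by $h_0,\dots,h_{n-1}$. Then $\tilde W_t$ changes by at most $\sqrt2\sum_{s<t}(1+a)^{s-t}\norm{h_s}$, so $Y$ changes by at most
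\[
\frac1n\sqrt{\frac aN}\,\frac{\sqrt2}a\sum_{s<n}\norm{h_s}\le\sqrt{\frac2{Nna}}\,\Big(\sum_{s<n}\norm{h_s}^2\Big)^{1/2}.
\]
By \eqref{eq:conc}, $Y\le4\rho\delta$ except with probability $\exp(-\rho^2\delta^2NG^3/4)$. The two exceptional probabilities add up to at most $e^{-NG^2}$.

\smallskip
\underline{The force.} Assume \eqref{eq:slow} and $Y\le4\rho\delta$. We estimate the time average of \eqref{eq:F} in $\ell_1$-norm. The first term contributes at most $5N$. In the second term, replacing $(u_t,v_t)$ by $(u_0,\tilde v_t)$ costs at most $CNG^{3/4}$, by \eqref{eq:thetabounds}, \eqref{eq:slow} and \eqref{eq:frozen}. Replacing $\tilde v_t$ by $\nu$ costs at most $N\delta C_1G\,Y\le\Lambda/100$. What remains is the vector with entries $N\delta^2\langle\theta,\mu\partial_k\theta\rangle(u_0)$, which is within $C_1NK$ of $-\Lambda b(u_0)$ by \eqref{eq:thetadrift}. The total error is at most $\Lambda/100+CN(G^{3/4}+K)\le\Lambda/80$.
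\end{proof}

\subsection{The Barriers Add Up}

\begin{lemma}\label{lem:stay}
Let $c_0=\frac13\min\{1,\omega\delta^2/1280\}$ and $E=c_0NGK$. Start the chain with $u_0=0$. With probability at least $1-\frac12e^{-E}$, we have $\bar u_t\le13$ for all $t\le e^E/\kappa$.
\end{lemma}

\begin{proof}
Block $j$ consists of the steps $jn\le t<(j+1)n$. Write $u^j=u_{jn}$. Let $F^j$ be the average of $F_t$ over the block, and let $\Xi^j$ be $n^{-1/2}$ times the sum of the $\xi_t^x$ over the block. Then $\Xi^j$ is a standard Gaussian vector in $\R^K$, independent of the earlier blocks. Call a block \emph{good} if it satisfies \eqref{eq:good}, with time counted from its start. Put
\[
\tau_k=ns_k,\qquad\gamma_k=\tau_k\Lambda/80 .
\]
By \eqref{eq:scales}, $\tau_K\Lambda\le CG^{-4}$. In particular $0<\gamma_k<1$.

\smallskip
\underline{A recursion for the workloads.} Suppose that block $j$ is good, and let $\Delta_l=\tau_lF_l^j+\sqrt{2\tau_l}\,\Xi_l^j$. We claim that $w(u_l^{j+1})\le w(u_l^j+\Delta_l)$. If $u_l^j\le\frac12$, then $u_l^{j+1}\le1$ and the left side vanishes. Otherwise coordinate $l$ stays positive during the block, so the projection never increases it and $u_l^{j+1}\le u_l^j+\Delta_l$. This proves the claim. Since $w''$ is bounded,
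\[
w(u_l^{j+1})\le w(u_l^j)+w'(u_l^j)\Delta_l+C\tau_l^2(F_l^j)^2+C\tau_l(\Xi_l^j)^2 .
\]
Multiply by $4^{k-l}=\tau_k/\tau_l$ and sum over $l\ge k$. Lemma~\ref{lem:drift} and \eqref{eq:good} give
\[
\tau_k\sum_{l\ge k}w'(u_l^j)F_l^j\le\gamma_k\big(7-V_k(u^j)\big).
\]
Also $\norm{F^j}\le2\Lambda$, so $C\tau_k\tau_K\norm{F^j}^2\le\gamma_k$. Therefore
\begin{equation}\label{eq:rec}
V_k(u^{j+1})\le(1-\gamma_k)V_k(u^j)+8\gamma_k+\sqrt{2\tau_k}\sum_{l\ge k}2^{k-l}w'(u_l^j)\,\Xi_l^j+C\tau_k\norm{\Xi^j}^2 .
\end{equation}

Fix $J\ge1$. For $j<J$ define $A^j\in\R^K$ and $B^j\ge0$ by
\[
A_l^j=w'(u_l^j)\sum_{k\le l}2^{k-l}\sqrt{2\tau_k}\,(1-\gamma_k)^{J-1-j},\qquad B^j=C\sum_k\tau_k(1-\gamma_k)^{J-1-j},
\]
with the constant $C$ of \eqref{eq:rec}. Let
\[
S_J=\sum_{j<J}\Big(\langle A^j,\Xi^j\rangle+B^j\norm{\Xi^j}^2\Big).
\]
This random variable is defined whether or not the blocks are good. If blocks $0,\dots,J-1$ are good, we can iterate \eqref{eq:rec} from $V_k(u^0)=0$ and sum over $k$, which gives $\sum_kV_k(u^J)\le8K+S_J$. In that case
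\begin{equation}\label{eq:mean}
\bar u_{Jn}\le10+S_J/K .
\end{equation}

\smallskip
\underline{The tail of $S_J$.} The vector $A^j$ is determined by the blocks before $j$. By Young's convolution inequality it obeys the deterministic bound
\[
\norm{A^j}^2\le8\sum_k\tau_k(1-\gamma_k)^{2(J-1-j)} .
\]
These bounds sum over $j$ to at most $8\sum_k\tau_k/\gamma_k=640K/\Lambda$. Similarly, $\sum_jB^j\le CK/\Lambda$ and $B^j\le C\tau_K$.

Let $L=\Lambda/1280$, so that $LB^j\le\frac14$. Applying \eqref{eq:mgf} conditionally, from the last block to the first, we get
\[
\E e^{LS_J}\le\exp\big(640KL^2/\Lambda+CK^2\big)=\exp\big(LK/2+CK^2\big)\le e^{LK}.
\]
The last step uses $\Lambda\ge\omega\delta^2C_0^2K$. Hence $\Pp(S_J>2K)\le e^{-LK}\le e^{-3E}$.

\smallskip
\underline{Union bound.} Let $J_*=\lceil e^E/(\kappa n)\rceil\le2\cdot4^KG^5e^E$. By Lemma~\ref{lem:block} and the Markov property, the probability that a given block starts with $\bar u\le12$ and is not good is at most $e^{-NG^2}\le e^{-3E}$. Exclude these events for $j<J_*$, and exclude the events $S_J>2K$ for $J\le J_*$. The excluded probability is at most
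\[
2J_*e^{-3E}\le4^{K+1}G^5e^{-2E}\le\tfrac12e^{-E},
\]
because $E\ge c_0C_0GK$. On the remaining event, induction with \eqref{eq:mean} shows that every block $j<J_*$ starts with $\bar u\le12$ and is good. Thus $\bar u_t\le13$ for all $t\le nJ_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The reflection $x\mapsto-x$ sends $u$ to $u^*$. It preserves $\CC$, $f_0$, $g$ and the law of the noise. So Lemma~\ref{lem:stay} also shows that a run started with $u_0=(30,\dots,30)$ keeps $\bar u_t\ge17$, for the same time and with the same probability.

Apply Lemma~\ref{lem:epi} to both runs, with the half-space $H=\{\bar u<15\}$. The time horizon is finite and the convergence is almost sure. Hence $(\XX_\epsilon,f_\epsilon)$ is $E$-bistable for all small $\epsilon$. The diameter of $\XX_\epsilon$ tends to that of $\CC$. Finally, $f_\epsilon=\frac\kappa2\norm{(q,r)}^2+r/\epsilon+\psi(q)$, so claims (1) and (2) follow from Lemma~\ref{lem:regular}.
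\end{proof}

\section{Mixing Time Bounds for the Projected Langevin Algorithm}\label{sec:mixing}

\subsection{The Lower Bound}

\begin{theorem}[Lower bound under strong dissipativity]\label{thm:lower}
There are universal constants $c,C>0$ such that the following holds. Let $\lambda\ge C$, $Q=\beta/\kappa\ge C$ and $0<\eta\le1/\beta$. Put
\[
E=c\lambda\min\{\lambda,\ln Q\},\qquad N_*=1+\lambda Q^{-1/18}.
\]
Then there is an $E$-bistable instance $(\XX,f)$ satisfying \eqref{eq:class}, and \eqref{eq:bistable} holds for it. The body $\XX$ has dimension at most $C(N_*+\ln Q)$ and diameter at most $C\sqrt{N_*/\kappa}$. On $\XX$, the potential is within $CN_*$ of a $\kappa$-strongly convex quadratic.
\end{theorem}

\begin{proof}
Let $\lambda'=\lambda/(64C_1)$ and choose
\[
G=\min\Big\{\frac{\lambda'}{C_0},\,Q^{1/18}\Big\},\qquad N=\Big\lfloor\frac{\lambda'}G\Big\rfloor,\qquad K=\Big\lfloor\min\Big\{\frac G{C_0},\,\frac12\log_4Q\Big\}\Big\rfloor .
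\]
For large $\lambda$ and $Q$ we have $K\ge1$, and \eqref{eq:params} holds. Moreover $\lambda'/2\le NG\le\lambda'$ and $N\le C_0N_*$. Since $Q^{1/18}\ge\frac1{18}\ln Q$, the integer $K$ is at least a universal multiple of $\min\{\lambda,\ln Q\}$. Now apply Proposition~\ref{prop:main}, noting that bistability is preserved when $E$ is decreased. Enlarging $C$ ensures $E\ge3$, which gives \eqref{eq:bistable}.
\end{proof}

\subsection{A Matching Upper Bound}

The gradient map has a second modulus of continuity, given by smoothness alone. Using it for the last steps removes the stepsize from the base in \eqref{eq:BFG}.

\begin{proposition}\label{prop:upper}
Let $f$ satisfy \eqref{eq:class} on a compact convex set of diameter $D$, with $Q>1$ and $\eta\le\kappa/\beta^2$. Then for all $\varepsilon\in(0,1)$,
\[
\Tmix(\varepsilon)\le\frac{4\ln(e+\beta D^2)}{\eta\kappa}\,\Big\lceil2e\,(1+4Q)^{\lambda/2}\ln(1/\varepsilon)\Big\rceil .
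\]
\end{proposition}

\begin{proof}
Let $c_-=1-\eta\kappa\ge c_\eta$ and $c_+=(1+\eta\beta)^2$. By \eqref{eq:class}, both $(c_-,2\eta\lambda)$ and $(c_+,0)$ are admissible values of $(c_t,h_t)$ in Theorem~\ref{thm:BFG}. Use the first pair for $T_1$ steps and then the second for $T_2=\lceil1/(\eta\beta)\rceil$ steps. Since $c_+^{T_2}\ge4$ and $c_+-1\le3\eta\beta$,
\[
A:=\sum_{j=1}^{T_2}c_+^{-j}=\frac{1-c_+^{-T_2}}{c_+-1}\ge\frac1{4\eta\beta}.
\]
Let $T=T_1+T_2$. Dividing numerators and denominators in Theorem~\ref{thm:BFG} by $c_+^{T_2}$ gives
\begin{align}
R_\alpha(X_T\|X_T')&\le\frac{\alpha D^2c_-^{T_1}}{4\eta A}+\frac{\alpha\lambda}2\sum_{t<T_1}\frac{c_-^t}{A+\sum_{j\le t}c_-^j}\notag\\
&\le\alpha\beta D^2e^{-\eta\kappa T_1}+\frac{\alpha\lambda}2\ln(1+4Q),\label{eq:upperR}
\end{align}
where the sum is bounded by $\int_A^{A+1/(\eta\kappa)}dx/x$.

Take $T_1=\lceil\ln(e+\beta D^2)/(\eta\kappa)\rceil$, so that $T\le4\ln(e+\beta D^2)/(\eta\kappa)$ and $\KL(X_T\|X_T')\le1+\frac\lambda2\ln(1+4Q)$. We conclude as \citet{BFG25} do. By the Bretagnolle--Huber inequality, the total variation distance between any two runs at time $T$ is at most
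\[
\sqrt{1-e^{-\KL(X_T\|X_T')}}\le\exp\Big(-\frac1{2e}(1+4Q)^{-\lambda/2}\Big).
\]
The worst-case distance is submultiplicative in time \citep[Lemma~4.11]{LP17}, and the bound follows.
\end{proof}

\begin{corollary}\label{cor:sharp}
There are universal constants $c,C>0$ such that the following holds. Let $Q\ge C$, $\lambda\ge\ln Q$, $\eta\le\kappa/\beta^2$ and $C\lambda\le\kappa D^2\le\exp(Q^\lambda)$. Then
\[
\frac{Q^{c\lambda}}{\eta\kappa}\le\sup_{(\XX,f)}\Tmix(1/4)\le\frac{Q^{C\lambda}}{\eta\kappa},
\]
where the supremum is over convex bodies of any dimension with diameter at most $D$, and over potentials satisfying \eqref{eq:class}.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:lower} and Proposition~\ref{prop:upper}.
\end{proof}

\subsection{Comparison with the Diffusion}

The log-Sobolev constant of $\pi$ is the least $C_{LS}$ such that $\operatorname{Ent}_\pi(h^2)\le2C_{LS}\int\norm{\nabla h}^2d\pi$ for all smooth $h$. Along the reflected diffusion, the KL divergence to $\pi$ decays at least as fast as $e^{-2t/C_{LS}}$. A $\kappa$-strongly convex potential on a convex body has $C_{LS}\le1/\kappa$ \citep{BE85,BL00}. Adding a function $\psi$ to the potential multiplies $C_{LS}$ by at most $e^{\sup\psi-\inf\psi}$ \citep{HS87}. So the instances of Theorem~\ref{thm:lower} have $C_{LS}\le e^{2CN_*}/\kappa$, which is $O(1/\kappa)$ for all $\lambda\le Q^{1/18}$. A single scale already gives a separation in fixed dimension.

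\begin{corollary}\label{cor:HS}
There are universal constants $d_0,c,C$ such that, for all $Q\ge C$ and $0<\eta\le1/\beta$, some $\beta$-smooth potential on a convex body in $\R^{d_0}$ of diameter at most $C/\sqrt\kappa$ is within $C$ of a $\kappa$-strongly convex quadratic and has
\[
C_{LS}\le\frac C\kappa,\qquad\Tmix(1/4)\ge\frac{\exp(cQ^{1/9})}{\eta\kappa}.
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:main} with $K=1$, $N=C_0$ and $G=(Q/4)^{1/9}$. Then use \eqref{eq:bistable} and the two facts on $C_{LS}$ quoted above.
\end{proof}

\begin{remark}
This separation does not come from starting at a point. The bound \eqref{eq:upperR} with $T_1=0$ needs only $\eta\le1/\beta$. It shows that, in Corollary~\ref{cor:HS}, every run is within KL divergence $O(Q)$ of the stationary law after $\lceil1/(\eta\beta)\rceil$ steps. If the algorithm contracted this divergence at the rate of the diffusion, it would mix in $O(\ln Q/(\eta\kappa))$ steps.
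\end{remark}

\end{document}
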